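# Pooling the Comparisons of Sequential Outcome-Weighted Learning: Minimax Regret When All Boundaries Are Linear

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential outcome-weighted multicategory (SOM) learning chooses among $k$ treatments by comparing single treatments with averages of others, and its authors recommend a linear classifier for every comparison. We ask what it means for all these comparisons to have linear boundaries, and how well treatment rules can then be learned. Under a diversity condition, the boundaries must all come from one linear score when $k\ge4$, but not when $k=3$. We estimate this score by pooling the comparisons. With $n$ patients, $d$ features and a margin condition, the minimax regret of the treatment rule is $\{d/(n2^k)\}^{2/3}+d/n$, up to a factor polynomial in $k$. For the average regret of the binary rules and large $n$, it is $\{kd/(n2^k)\}^{2/3}$ up to constants. The usual cube-root rate therefore improves exponentially with the number of arms, and becomes parametric, up to logarithms, at about $\frac12\log_2(n/d)$ arms. No exponential gain is possible if only the pairwise boundaries are linear, or if a pair of treatments is compared using its own outcomes alone.

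**Keywords:** Individualized treatment rule, Multi-arm trial, Outcome weighted learning, Cube-root asymptotics, Minimax regret

## 1 Introduction

When a disease has several treatments, the best one may differ from patient to patient. An individualized treatment rule (ITR) makes the choice from baseline features. It can be estimated by modeling the outcome (Qian and Murphy, 2011), or by maximizing an estimate of its value, as in outcome weighted learning (Zhao et al., 2012). With two treatments, a linear rule is correctly specified as soon as the treatment effect changes sign across a hyperplane. The price of so weak an assumption is the cube-root rate of maximum score estimation (Manski, 1975; Kim and Pollard, 1990). Under the usual margin condition, the regret has order $(d/n)^{2/3}$ (Kitagawa and Tetenov, 2018).

Zhou, Wang and Zeng introduced SOM learning for $k$ treatments. Each of its steps compares one treatment with the average of a set of others. They establish Fisher consistency, give a regret bound no faster than $n^{-1/2}$ for Gaussian kernels, and recommend linear kernels in practice. Later methods use a single multicategory loss (Huang et al., 2019; Zhang et al., 2020) or a parametric model for the treatment effects (Mo and Liu, 2022). To our knowledge, the assumption behind linear SOM learning, that exponentially many comparisons all have linear boundaries, has not been studied.

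In this paper we determine the consequences of that assumption. The boundaries turn out to share a single parameter, so the outcomes in every arm are informative about every boundary. In the cube-root term of the regret, the sample size is multiplied by the number of linear comparisons per treatment. We prove upper and lower bounds to this effect, for every limit on the size of the sets being averaged.

The closest minimax result is that of Mukherjee et al. (2021). They obtain the estimation rate $(d/n)^{1/3}$ for binary choice and analyze a multinomial criterion that sums pairwise comparisons. We borrow their device of maximizing over a grid. Faster rates are known under extra smoothness (Horowitz, 1992) and from averaging over subsamples (Shi et al., 2018). The idea that combining many maximum score criteria can restore the root-$n$ rate appears in Chen (2010), for a transformation model with a continuum of thresholds. Our bounds describe the passage between the two rates for finitely many comparisons, with no smoothness of the outcome means. The pairwise part of our representation theorem is essentially due to Gilboa and Schmeidler (2003).

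Section 2 describes the pooled estimator, and Section 3 states the results. Section 4 gives two examples, Section 5 concludes, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 One-versus-average comparisons

We observe $n$ independent copies of $(X,A,R)$, with features $X\in\mathbb R^d$, treatment $A\in\{1,\dots,k\}$ and reward $R$. Throughout, $k\ge3$ and the probabilities $\pi_a(x)=P(A=a\mid X=x)>0$ are known. Let $\mu(x)\in\mathbb R^k$ have integrable entries $\mu_a(x)=E[R\mid X=x,A=a]$. The regret of an ITR $\mathcal D$ is
$$\mathcal R(\mathcal D)=E\big[\max_a\mu_a(X)-\mu_{\mathcal D(X)}(X)\big].$$

The SOM step that compares treatment $l$ with a nonempty set $S\not\ni l$ targets the sign of $v_{l,S}^T\mu(x)$, where
$$v_{l,S}=e_l-|S|^{-1}\sum_{j\in S}e_j.$$
These vectors lie in $H=\{z\in\mathbb R^k:\sum_az_a=0\}$. For $1\le s\le k-1$, let $\mathcal V_s$ consist of those with $|S|\le s$. It has $M=kN$ elements, where
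$$N=\sum_{j=1}^s\binom{k-1}{j}.$$
One-versus-one learning corresponds to $s=1$. SOM learning corresponds to $s=k-1$, for which $N=2^{k-1}-1$. We write $\operatorname{avg}_v$ for the average over $\mathcal V_s$.

The regret of a decision function $f$ in comparison $v$ is
$$\mathcal R_v(f)=E\big[\{v^T\mu(X)\}_+\big]-E\big[v^T\mu(X)I\{f(X)>0\}\big].$$
The average regret of a collection $(f_v)$ is $\bar{\mathcal R}=\operatorname{avg}_v\mathcal R_v(f_v)$.

The following condition says that a linear classifier is correctly specified in every comparison, whatever the order of the treatments and whichever patients the earlier steps retain.

**(L$_s$)** For each $v\in\mathcal V_s$ there is a nonzero affine function $f_v$ with $\operatorname{sign}\{v^T\mu(X)\}=\operatorname{sign}f_v(X)$ almost surely.

### 2.2 Main idea

The functions in (L$_s$) look unrelated, but the vectors $v$ satisfy many linear relations. We will see that these force $f_v\propto v^Tg$ for a single affine map $g:\mathbb R^d\to H$. We call such a map a *score*.

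Two scores at distance $\rho$ disagree about a given comparison on a slab of probability about $\rho$, and their values differ by about $\rho^2$. The variance is thus much larger than the difference in value, which causes the cube-root rate. The slabs of two different comparisons, however, overlap with probability only $O(s\rho^2)$. Averaging over comparisons therefore keeps the difference in value while reducing the variance from order $k\rho$ to order $\rho/N+s\rho^2$.

### 2.3 Method and algorithm

For a score $g$, define
$$Y_g=\frac{R}{\pi_A(X)}\operatorname{avg}_v\big[v_A\,I\{v^Tg(X)>0\}\big].$$
Within each comparison, the weights $|v_A|$ are proportional to those of SOM learning. The *pooled value* of $g$ is
$$EY_g=\operatorname{avg}_vE\big[v^T\mu(X)I\{v^Tg(X)>0\}\big].$$

Fix a constant $K\ge50$. Let $\mathcal G$ be the set of scores $g(x)=g(0)+Bx$ such that
$$|g(0)|\le1,\qquad |h|\le|B^Th|\le K|h|\quad\text{for all }h\in H.$$
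This requires $d\ge k-1$. Let $\rho_v(g,g')$ be the Euclidean distance between the coefficient vectors of $v^Tg$ and $v^Tg'$, each scaled to unit length in $\mathbb R^{d+1}$. Then $\rho=(\operatorname{avg}_v\rho_v^2)^{1/2}$ is a pseudometric on $\mathcal G$. The estimator is constructed as follows.

1. Set $\displaystyle\delta^2=\Big(\frac{kd}{nN}\Big)^{2/3}+\frac{skd}{n}$.
2. Choose a maximal subset $\mathcal G_n\subset\mathcal G$ with pairwise distances at least $\delta$. It is finite by Lemma 2 below.
3. Let $\hat g$ maximize the sample mean of $Y_g$ over $\mathcal G_n$.
4. Return the binary rules $\hat f_v=v^T\hat g$ and the ITR $\hat{\mathcal D}(x)=\operatorname{argmax}_a\hat g_a(x)$.

## 3 Theoretical Justification

### 3.1 A common score and Fisher consistency

**Theorem 1.** *Suppose that $X$ takes values in an open convex set $\mathcal X$ and has a positive density there. Suppose also that each of the $k!$ strict orderings of $\mu_1(X),\dots,\mu_k(X)$ has positive probability. If $k\ge4$ and (L$_s$) holds, there is a score $g^*$ such that*
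$$\operatorname{sign}\{v^T\mu(X)\}=\operatorname{sign}\{v^Tg^*(X)\}\quad\text{almost surely, for all }v\in\mathcal V_s.$$
*The scores maximizing the pooled value are exactly the positive multiples of $g^*$, and they give the optimal ITR. For $k=3$ and $s=2$, such a score need not exist.*

### 3.2 Risk bounds

We now assume a quantitative form of the conclusion of Theorem 1, for any $k\ge3$. Let $\mathcal P_s$ be the class of distributions satisfying the following conditions.

**(C.1)** The projection of $X$ on any subspace of dimension at most 6 has a density bounded by $Ke^{-|y|/K}$. In dimension at most 2, this density is at least $1/K$ on $\{|y|\le2\}$.

**(C.2)** There is $g^*\in\mathcal G$ such that, almost surely,
$$K^{-1}\le\frac{v^T\mu(X)}{v^Tg^*(X)}\le K\qquad\text{for all }v\in\mathcal V_s.$$

**(C.3)** For each $a$, $\pi_a(x)\ge1/(Kk)$, and $|\mu_a(x)|\le K(1+|\Pi_ax|)$ for some orthogonal projection $\Pi_a$ of rank at most 2. Moreover, $E[\exp\{|R-\mu_A(X)|/K\}\mid X,A]\le2$.

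**Remark 1.** Standard normal features satisfy (C.1) in every dimension. Condition (C.2) says that each contrast is comparable to the signed distance from its boundary, which corresponds to margin exponent one. It does not require $\mu$ to be continuous. Condition (C.3) allows a linear prognostic term plus an arbitrary bounded one.

From now on, $c$ and $C$ denote positive constants that depend only on $K$.

**Theorem 2.** *For every distribution in $\mathcal P_s$ and every $\epsilon\ge1$, with probability at least $1-e^{-\epsilon kd}$,*
$$\operatorname{avg}_v\mathcal R_v(\hat f_v)\le C\epsilon\delta^2,\qquad 
\mathcal R(\hat{\mathcal D})\le\sum_{a<b}\mathcal R_{e_a-e_b}(\hat g_a-\hat g_b)\le C\epsilon k^3\delta^2.$$
*In particular, these bounds hold in expectation with $\epsilon$ omitted.*

### 3.3 Lower bounds

Let $\mathfrak M_s$ and $\bar{\mathfrak M}_s$ be the minimax values of $E\mathcal R$ and $E\bar{\mathcal R}$ over $\mathcal P_s$. The infima run over all procedures, including those that return nonlinear rules.

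**Theorem 3.** *Let $d\ge4k$ and $n\ge k^4d$. Then*
$$\min(\mathfrak M_s,\bar{\mathfrak M}_s)\ge c\left\{\Big(\frac d{nN}\Big)^{2/3}+\frac{kd}n\right\}.$$
*If $n\ge k^{12}N^2d$, both quantities are also at least $c\{kd/(nN)\}^{2/3}$.*

**Remark 2.** Put $r=\{d/(nN)\}^{2/3}+d/n$. In the range of Theorem 3, we have $cr\le\mathfrak M_s\le Ck^5r$. For the full SOM family and $n\ge k^{12}4^kd$, the average regret is determined up to constants:
$$\bar{\mathfrak M}_{k-1}\asymp\left\{\frac{d}{(n/k)\,2^k}\right\}^{2/3}.$$
In this rate, adding one arm has the same effect as doubling the size of every arm.

**Remark 3.** Let $k\sim\gamma\log_2n$ and $4k\le d=n^{o(1)}$. Then
$$\mathfrak M_{k-1}=n^{-\min\{2(1+\gamma)/3,\;1\}+o(1)},$$
so the parametric exponent is reached exactly at $\gamma=1/2$. For every fixed $s$, in contrast, $\mathfrak M_s=n^{-2/3+o(1)}$.

The gain requires using outcomes from arms that are not being compared.

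**Theorem 4.** *Let $d\ge4k$ and $n\ge k^4d$. Suppose that $\hat f$ uses all features and assignments, but only the rewards in arms 1 and 2. Then*
$$\sup_{\mathcal P_{k-1}}E\,\mathcal R_{e_1-e_2}(\hat f)\ge c\,(kd/n)^{2/3}.$$

For large $n$, the bound of Theorem 2 for this same comparison is smaller by a factor of order $2^{2k/3}/k^3$. This holds even though every other arm brings its own unknown coefficients.

## 4 Examples

Let $X=(Z,Y)$ be standard normal on $H\times\mathbb R^{d-k+1}$, with uniform randomization and standard normal errors.

*Example 1: the model is not a linear regression.* Take $\mu(x)=\{1+I(|z_1-z_2|>1)\}z$, which gives a member of $\mathcal P_{k-1}$. The population least squares fit is $\alpha z+\beta(z_1-z_2)(e_1-e_2)$ with $\alpha,\beta>0$. It prefers treatment 1 to treatment 3 on an open set where treatment 3 is optimal. Linear Q-learning is therefore inconsistent, while Theorem 2 applies.

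*Example 2: linear SOM learning assumes more than linear one-versus-one learning.* Let $k\ge4$ and $\mu_a(x)=\psi(z_a)$, with $\psi$ continuous and strictly increasing. Then (L$_1$) holds. If (L$_2$) also holds, Theorem 1 gives $g^*\propto z$, and hence $\psi\{(t+t')/2\}=\{\psi(t)+\psi(t')\}/2$ for all $t,t'$. Thus $\psi$ must be affine. In particular, a logistic link is excluded.

## 5 Conclusions

Linearity of all one-versus-average boundaries is a much stronger assumption than its two-treatment counterpart, and Theorems 2 and 3 measure its strength. When it holds, pooling improves exponentially on pairwise learning.

Three limitations remain. The minimax regret of the ITR is determined only up to a polynomial in $k$. The grid search is not computationally efficient. Finally, we have given no numerical study, and bounds with unspecified constants do not show how much is gained in a trial with few arms.

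## Appendix

### A.1 Proof of Theorem 1

Write $f_{ij}$ for the function attached to $e_i-e_j$. We may take $f_{ji}=-f_{ij}$. For each $l$, the image of $\mathcal X$ under $(f_{lj})_{j\ne l}$ is convex and meets every open orthant. By separation, it contains the origin in its interior. Hence these $k-1$ functions have independent gradients and a common zero in $\mathcal X$.

We use the following fact repeatedly.

**(F)** *If $v_3$ is a positive combination of $v_1,v_2$, and $f_{v_1},f_{v_2}$ have independent gradients and a common zero in $\mathcal X$, then $f_{v_3}$ is a nonnegative combination of $f_{v_1},f_{v_2}$.*

Indeed, by continuity, $f_{v_3}\ge0$ at points of $\mathcal X$ where both functions are nonnegative, and $f_{v_3}\le0$ where both are nonpositive. It therefore vanishes on their common zero set and is a linear combination of them. The same inequalities give the signs of the coefficients.

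*Pairs.* For distinct $i,j,m$, (F) makes $f_{ij}$ a nonnegative combination of $f_{im}$ and $f_{mj}$. Both coefficients are positive, by independence. Taking $m=1$ gives $f_{ij}\propto f_{i1}-r_{ij}f_{j1}$ with $r_{ij}>0$. Expressing $f_{2j}$ through $f_{2i}$ and $f_{ij}$ and comparing coefficients gives $r_{2j}=r_{2i}r_{ij}$ for distinct $i,j>2$.

Set $g_1=0$, $g_2=f_{21}$ and $g_j=r_{2j}f_{j1}$ for $j>2$. Then every $f_{ij}$ is a positive multiple of $g_i-g_j$. Subtracting the mean of the coordinates gives a score $g^*$.

*Sets of size two.* Fix $l$ and put $h_i=g_l^*-g_i^*$. By (F), after rescaling, the function attached to $v_{l,\{i,j\}}$ is $p_{ij}h_i+p_{ji}h_j$ with $p_{ij}+p_{ji}=1$. Since $k\ge4$, there is a further treatment $m$, and
$$v_{l,\{i,j\}}=v_{l,\{i,m\}}+\tfrac12(e_m-e_j).$$
Thus (F) gives
$$p_{ij}h_i+p_{ji}h_j=\alpha(p_{im}h_i+p_{mi}h_m)+\beta(h_j-h_m).$$
Summing the coefficients shows that $\alpha=1$, so $p_{ij}=p_{im}=:p_i$. Define $p_j$ and $p_m$ likewise. Any two of these three numbers sum to 1, so all equal $1/2$.

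*Larger sets.* We use induction on $|S|\ge3$. For each $j\in S$, the vector $v_{l,S}$ is a positive combination of $v_{l,S\setminus\{j\}}$ and $e_l-e_j$. By (F), its function is a nonnegative combination of the $h_i$, $i\in S$, with equal coefficients for $i\ne j$. As $j$ is arbitrary, all the coefficients are equal. This proves the representation.

The score $g^*$ has zero regret in every comparison, so it maximizes the pooled value. Any other maximizer $g$ also has zero regret in every comparison. Hence $g_i-g_j=\lambda_{ij}(g_i^*-g_j^*)$ with $\lambda_{ij}>0$. Summing around triangles and using independence shows that all $\lambda_{ij}$ agree.

For $k=3$, take $\mathcal X=H\cong\mathbb R^2$. The comparisons define six lines through the origin. Rotate the line $x_1=(x_2+x_3)/2$ slightly. Let $\mu$ preserve the radius and change the angle by an increasing homeomorphism that fixes the rays of the other five lines and returns the rotated line to its original position. All the other hypotheses hold. The pairs force $g^*(x)\propto x$, which gives the wrong sixth boundary. ∎

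### A.2 Proof of Theorem 2

Write $\bar v=v/|v|$, and let $\|\cdot\|$ be the Frobenius norm. We have $1\le|v|^2\le2$ and $\sum_a|v_a|=2$. By permutation symmetry,
$$\operatorname{avg}_v|v_a|=2/k,\qquad\operatorname{avg}_v\bar v\bar v^T=I_H/(k-1).\tag{1}$$

Let $|v\wedge w|$ be the area of the parallelogram spanned by $v$ and $w$. For $v,w\in\mathcal V_s$,
$$|v\wedge w|\ge1/s\quad\text{if }w\ne\pm v.\tag{2}$$
To see this, let $v_l=w_m=1$. If the supports differ, say $v_j\ne0=w_j$, the minor in coordinates $j,m$ has absolute value $|v_j|\ge1/s$. Otherwise $l\ne m$, both sets have the same size $t\ge2$, and the minor in coordinates $l,m$ is $1-t^{-2}\ge1/s$.

**Lemma 1.** *For $g,g'\in\mathcal G$, let $F_v$ be the event that $v^Tg(X)$ and $v^Tg'(X)$ differ in sign. Put $\xi_a=\exp\{|\Pi_aX|/(2K)\}$. Under (C.1), for $w\ne\pm v$,*
$$c\rho_v^2\le E[|v^Tg(X)|;F_v]\le C\rho_v^2,\qquad E[\xi_a;F_v]\le C\rho_v,\qquad E[\xi_a;F_v\cap F_w]\le Cs\rho_v\rho_w.$$

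*Proof.* Let $f,f'$ be $v^Tg,v^Tg'$ scaled to have unit coefficient vectors. The original lengths lie in $[1,2K]$. The slope $\beta$ of $f$ satisfies $|\beta|\ge2^{-1/2}$, and $\{f=0\}$ meets the unit ball.

For the upper bounds, let $y$ be the projection of $X$ on the span of the range of $\Pi_a$ and the slopes of $v^Tg,v^Tg',w^Tg,w^Tg'$. This space has dimension at most 6. On $F_v$,
$$|f|\le|f-f'|\le\rho_v(1+|y|).$$
Within the shell $j-1\le|y|<j$, the event $F_v$ therefore lies in a slab of volume at most $C\rho_vj^6$. Since $|B^Tv\wedge B^Tw|\ge|v\wedge w|$, (2) shows that the slabs for $v$ and $w$ meet in volume at most $Cs\rho_v\rho_wj^6$. On the shell, $\xi_a$ times the density is at most $Ce^{-j/(2K)}$. Summing over $j$ gives all three upper bounds.

For the lower bound, project on a plane containing the slopes of $f$ and $f'$. Choose orthonormal coordinates, centered at the point of $\{f=0\}$ nearest the origin, in which
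$$f=|\beta|t_1,\qquad f'=a_0+a_1t_1+a_2t_2.$$
The density is at least $1/K$ on the square $|t_1|,|t_2|\le1/2$.

If $a_1<0$, then for each $t_2$ the signs differ on all of $t_1>0$ or on all of $t_1<0$. Hence $E[|f|;F_v]\ge c$, which suffices since $\rho_v\le2$.

If $a_1\ge0$, put $\eta=|a_0|+|a_2|<3$. The coefficient vector of $f'$ is within $\eta$ of a nonnegative multiple of that of $f$, so $\rho_v\le2\eta$. We have $|a_0+a_2t_2|\ge\eta/4$ on a subinterval of $[-1/2,1/2]$ of length $1/4$. For each such $t_2$, $f'$ has constant sign on $|t_1|<\eta/8$, and $f$ has the opposite sign on one half of this interval. Hence $E[|f|;F_v]\ge c\eta^2$. ∎

**Lemma 2.** *Let $g\in\mathcal G$.*

*(i) For all $g'\in\mathcal G$, $\sum_{a<b}\rho_{e_a-e_b}^2(g,g')\le Ck^3\rho^2(g,g')$.*

*(ii) For $r\ge\delta$, a $\delta$-separated subset of $\{g'\in\mathcal G:\rho(g,g')\le r\}$ has at most $(2r/\delta)^{Ckd}$ elements.*

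*Proof.* Let $G:H\to\mathbb R^{d+1}$ send $h$ to the coefficient vector of $h^Tg$, so that $|h|\le|Gh|\le C|h|$. Define $G'$ likewise. Write
$$G'=G(\lambda I_H+T)+U,$$
where $T:H\to H$ has trace zero and the range of $U$ is orthogonal to that of $G$. Then
$$C\rho_v^2\ge\operatorname{dist}(G'\bar v,\mathbb RG\bar v)^2\ge|U\bar v|^2+|T\bar v|^2-(\bar v^TT\bar v)^2.$$
Averaging with (1) gives
$$C\rho^2\ge\frac{\|U\|^2+\|T\|^2}{k-1}-q(T),\qquad q(T)=\operatorname{avg}_v(\bar v^TT\bar v)^2.\tag{3}$$

As a quadratic form on all operators on $H$, $q$ is nonnegative, permutation invariant and of trace 1. It vanishes on antisymmetric operators.

Suppose that $k\ge5$. The symmetric operators split into three inequivalent irreducible representations of the symmetric group, of dimensions $1$, $k-1$ and $k(k-3)/2$ (Fulton and Harris, 1991, Exercise 4.19). By Schur's lemma, these are eigenspaces of $q$, with eigenvalues $q_0,q_1,q_2$. The first is spanned by $I_H$, so $q_0=1/(k-1)$. Because the trace is 1,
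$$q_1\le\frac1{k-1}-\frac1{(k-1)^2},\qquad q_2\le\frac{2(k-2)}{k(k-3)(k-1)}\le\frac{3}{5(k-1)}.$$
Let $T_1$ be the component of $T$ in the representation of dimension $k-1$. Then (3) gives
$$\|T_1\|\le Ck\rho,\qquad\|T-T_1\|+\|U\|\le C\sqrt k\,\rho.\tag{4}$$

For $k=3,4$, (4) holds with $T_1=0$. Indeed, if the right side of (3) vanishes, then $U=0$ and every $e_a-e_b$ is an eigenvector of $T$. So $T$ is scalar, and hence zero. The finitely many quadratic forms in question are thus positive definite.

Next put $\lambda_v=|G'v|/|Gv|\in[1/(2K),2K]$. Since $|G'v-\lambda_vGv|\le C\rho_v$, (1) and (4) give $\operatorname{avg}_v(\lambda_v-\lambda)^2\le Ck\rho^2$. Choose $\lambda'$ among the $\lambda_v$ with $|\lambda'-\lambda|\le C\sqrt k\rho$. Then
$$G'/\lambda'=G+W_1+W_2,\qquad\|W_1\|\le Ck\rho,\qquad\|W_2\|\le C\sqrt k\,\rho.\tag{5}$$
Here $W_1=G\{(\lambda-\lambda')I_H+T_1\}/\lambda'$ lies in a space of dimension at most $k$ that depends only on $g$.

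Nonzero vectors satisfy $\big|x/|x|-x'/|x'|\big|\le2|x-x'|/|x|$. Hence $\rho_v\le2|Wv|$, where $W=W_1+W_2$. Part (i) follows from (5) and the identity $\sum_{a<b}|W(e_a-e_b)|^2=k\|W\|^2$.

The same inequality and (1) show that two scores are less than $\delta$ apart if their rescaled maps in (5) are within $c\sqrt k\delta$. Covering the possible values of $W_1$ and $W_2$ by Euclidean balls bounds the cardinality in (ii) by
$$(C\sqrt k\,r/\delta)^k(Cr/\delta)^{k(d+1)}.$$
Since $d\ge k-1$, this is at most $(2r/\delta)^{Ckd}$. ∎

We now prove the theorem. If $\delta>2$, then $\rho(\hat g,g^*)<\delta$ automatically and the tail bound (8) below is trivial. So assume $\delta\le2$. By (C.2) and Lemma 1, every $g\in\mathcal G$ satisfies
$$c\rho^2(g,g^*)\le EY_{g^*}-EY_g=\operatorname{avg}_v\mathcal R_v(v^Tg)\le C\rho^2(g,g^*).\tag{6}$$

*Variance of the pooled criterion.* For $g,g'\in\mathcal G$, put $D=Y_g-Y_{g'}$ and $J_a=\operatorname{avg}_v|v_a|I(F_v)$. By (1) and (C.3),
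$$|D|\le|R|J_A/\pi_A(X)\le2K|R|.$$
With $t_0=1/(8K^3)$, (C.3) also gives $E[R^2e^{2Kt_0|R|}\mid X,A=a]\le C\xi_a$. Therefore
$$E[D^2e^{t_0|D|}]\le\frac{Ck}{M^2}\sum_a\sum_{v,w}|v_a||w_a|\,E[\xi_a;F_v\cap F_w].$$
By Lemma 1, the terms with $w=\pm v$ contribute at most $Ck\rho/M=C\rho/N$. By Lemma 1, Cauchy–Schwarz and (1), the others contribute at most
$$Cks\sum_a\big(\operatorname{avg}_v|v_a|\rho_v\big)^2\le Cks\sum_a\frac2k\operatorname{avg}_v|v_a|\rho_v^2\le Cs\rho^2.$$
Thus
$$E[D^2e^{t_0|D|}]\le C(\rho/N+s\rho^2).\tag{7}$$

*Localization.* Choose $g'\in\mathcal G_n$ within $\delta$ of $g^*$. Consider $g\in\mathcal G_n$ with $j\delta\le\rho(g,g^*)<(j+1)\delta$. For $j$ above a constant, (6) and (7) give
$$ED\le-cj^2\delta^2,\qquad E[D^2e^{t_0|D|}]\le Cj^2\delta^2\{(N\delta)^{-1}+s\}.$$
Take $t=c_1\min(N\delta,1/s)$, with $c_1\le t_0$ a small constant. The inequality $e^x\le1+x+x^2e^{|x|}/2$ yields $Ee^{tD}\le\exp(-ctj^2\delta^2)$. The definition of $\delta$ gives $nt\delta^2\ge c_1kd$.

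If $\hat g=g$, the sample mean of $D$ is nonnegative. By Markov's inequality, this has probability at most $e^{-cj^2kd}$. Lemma 2(ii) now gives, for all $j$ above a constant,
$$P\{\rho(\hat g,g^*)\ge j\delta\}\le\sum_{i\ge j}(2i+2)^{Ckd}e^{-ci^2kd}\le e^{-cj^2kd/2}.\tag{8}$$

The first bound of the theorem follows from (6) and (8). If $\hat{\mathcal D}$ selects $a$ while $b$ is optimal, then, outside a null set, $\hat g$ errs in the comparison of $a$ with $b$ and incurs the same loss there. So $\mathcal R(\hat{\mathcal D})$ is at most the sum of the pairwise regrets. By (C.2) and Lemmas 1 and 2(i), this sum is at most $Ck^3\rho^2(\hat g,g^*)$. ∎

### A.3 Proof of Theorem 3

We use the normal design of Section 4, with $x=(z,y)$ and $p=d-k+1$.

**Lemma 3.** *Let $\Delta,\Delta'$ be $k\times p$ matrices with columns in $H$ and rows of length at most $1/k$. Suppose that $\mu,\mu'$ satisfy (C.2), with ratios at least $1/2$, for the scores $g=z+\Delta y$ and $g'=z+\Delta'y$. Then for all $f$, $\mathcal D$ and $v\in\mathcal V_s$, the regrets under the two models satisfy*
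$$\mathcal R_v(f)+\mathcal R'_v(f)\ge c|(\Delta-\Delta')^Tv|^2,\qquad\mathcal R(\mathcal D)+\mathcal R'(\mathcal D)\ge c\|\Delta-\Delta'\|^2/k.$$

*Proof.* Put $u=\Delta Y$, $u'=\Delta'Y$ and $\mathcal E=\{|u|,|u'|\le5/\sqrt k\}$. Markov's inequality gives $P(\mathcal E^c)\le2/25$. Any centered normal vector $\zeta$ satisfies $E|\zeta|^4\le3(E|\zeta|^2)^2$, so Cauchy–Schwarz gives
$$E[|\zeta|^2;\mathcal E]\ge\tfrac12E|\zeta|^2.\tag{9}$$

The first sum of regrets is at least
$$\tfrac12E\big[\min(|v^Tg|,|v^Tg'|);\ (v^Tg)(v^Tg')<0\big].$$
On $\mathcal E$, the density of $v^TZ$ is at least $c$ between $-v^Tu$ and $-v^Tu'$. The conditional expectation given $Y$ is then at least $c\{v^T(u-u')\}^2$, and (9) proves the first claim.

Let $\Psi(h)=E\max_a(Z_a+h_a)$. The second sum is at least
$$\tfrac12E\big[\max_ag_a+\max_ag'_a-\max_a(g_a+g'_a)\big]=\tfrac12E\big[\Psi(u)+\Psi(u')-2\Psi\{(u+u')/2\}\big].\tag{10}$$
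The convex function $\Psi$ is unchanged if $Z$ is replaced by a standard normal vector in $\mathbb R^k$. With $\varphi,\Phi$ the normal density and distribution function, its Hessian is $\sum_{a<b}\kappa_{ab}(e_a-e_b)(e_a-e_b)^T$, where
$$\kappa_{ab}(h)=\int\varphi(t-h_a)\varphi(t-h_b)\prod_{j\ne a,b}\Phi(t-h_j)\,dt.$$

Define $\tau$ by $1-\Phi(\tau)=1/(3k)$. Then $1\le\tau\le\sqrt{2\log(3k)}$ and $\varphi(\tau)\ge\tau/(3k)$. For $|h|\le5/\sqrt k$, restrict the integral to the interval of length $1/\tau$ starting at $\tau+5/\sqrt k$. There, every $t-h_j$ lies in $[\tau,\tau+C/\tau]$. The product is at least $2/3$, and each density is at least $c\varphi(\tau)$. Hence $\kappa_{ab}\ge c/k^2$, and the Hessian is at least $(c/k)I_H$ on $H$.

The integrand on the right of (10) is therefore at least $c|u-u'|^2/k$ on $\mathcal E$. It is nonnegative elsewhere, so (9) finishes the proof. ∎

We use two standard facts (Tsybakov, 2009, Chapter 2).

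- *Varshamov–Gilbert bound.* For $m\ge8$, the cube $\{\pm1\}^m$ contains $J\ge2^{m/8}+1$ points at mutual Hamming distances at least $m/8$.
- *Fano's inequality.* If $J\ge3$ laws each have Kullback–Leibler divergence at most $(\log J)/10$ from a common law, then every test among them errs with probability at least $1/4$ under one of them.

In the second case, suppose that the losses of any fixed rule under two distinct laws sum to at least $\ell$. Then the minimax loss is at least $\ell/8$, as is seen by selecting the law under which the returned rule has least loss.

*Scores.* Let $0<\theta\le1/k$ and $m=\lfloor k/2\rfloor p$. For each Varshamov–Gilbert point $\omega$, fill the rows $1,3,\dots,2\lfloor k/2\rfloor-1$ of $\Delta_\omega$ with the entries of $\theta\omega/\sqrt p$. Let each following row be the negative of its predecessor, and let any remaining row be zero. Then $g_\omega=z+\Delta_\omega y$ belongs to $\mathcal G$, $\log J\ge ckd$, and
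$$\|\Delta_\omega-\Delta_{\omega'}\|^2\ge k\theta^2/3\quad(\omega\ne\omega').\tag{11}$$

*Outcome means.* Fix $\omega$, and write $u=\Delta_\omega y$ and $g=z+u$. Call $v$ *critical* at $x$ if $|v^Tg|<2|v^Tu|$. Define $\mu_\omega(x)$ in three cases.

1. If $|u|\le1$ and no $v$ is critical, set $\mu_\omega=z$.
2. If $|u|\le1$, some $v$ is critical, and $|w^Tg|\ge3|u|$ for all $w\ne\pm v$, set $\mu_\omega=z+\bar v\bar v^Tu$.
3. Otherwise, set $\mu_\omega=g$.

In case 2, $v$ is unique up to sign, because $2|w^Tu|\le3|u|$. Also, $\mu_\omega-g$ is orthogonal to $v$ and has length at most $|u|$. In all three cases, therefore,
$$|\mu_\omega-g|\le1,\qquad|w^T(\mu_\omega-g)|\le\tfrac12|w^Tg|\quad\text{for all }w\in\mathcal V_s.$$
So these laws belong to $\mathcal P_s$, and Lemma 3 applies. By (1) and (11), for either loss, the losses under two distinct laws sum to at least $c\theta^2$.

*Divergence.* The divergence of the sample law from that with mean $\mu=z$ is
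$$\mathrm{KL}=\frac n{2k}E|\mu_\omega(X)-Z|^2.$$
Since $|\mu_\omega-z|\le|u|$, we have
$$\mathrm{KL}\le n\theta^2/2.\tag{12}$$

For a finer bound, condition on $Y$. Bounds on the normal density, together with (2), give for $w\ne\pm v$
$$P(v\text{ critical}\mid Y)\le C|v^Tu|,\qquad P(v\text{ critical},\ |w^Tg|<3|u|\mid Y)\le Ck|v^Tu||u|.$$
The $L^4$ norms of $v^Tu$ and $|u|$ are at most $C\theta$ and $C\sqrt k\theta$. We can now bound the contributions to $E|\mu_\omega-Z|^2$.

- Case 2 contributes at most $C\sum_vE|v^Tu|^3\le CM\theta^3$.
- The event $|u|>1$ contributes at most $E|u|^3\le Ck^{3/2}\theta^3\le CM\theta^3$.
- In the rest of case 3, some $v$ is critical and some $w\ne\pm v$ has $|w^Tg|<3|u|$. The two probability bounds show that this contributes at most $C\min(kM\theta^3,\ k^{5/2}M^2\theta^4)$.

Hence
$$\mathrm{KL}\le CnN\theta^3\{1+\min(k,\ k^{7/2}N\theta)\}.\tag{13}$$

Let $c_2$ be a small constant. Fano's condition holds for $\theta^2=c_2kd/n$ by (12), and for $\theta^3=c_2d/(nN)$ by (13). If $n\ge k^{12}N^2d$, it also holds for $\theta^3=c_2kd/(nN)$, since then $k^{7/2}N\theta\le1$. Each choice satisfies $\theta\le1/k$ and gives the lower bound $c\theta^2$. ∎

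### A.4 Proof of Theorem 4

Keep the same design and put $v=e_1-e_2$. For the Varshamov–Gilbert points $\omega\in\{\pm1\}^p$, set
$$\Delta_\omega=\theta v\omega^T/\sqrt p,\qquad u=\Delta_\omega y,\qquad g=z+u.$$
On the set $Q=\{|v^Tg|\le(2+|z_1+z_2|)\,|v^Tu|\}$, let $\mu_\omega=g$. Off $Q$, let
$$\mu_\omega=\lambda g+(1-\lambda)\frac{z_1+z_2}{2}\mathbf 1,\qquad\lambda=\frac{v^Tz}{v^Tg}.$$
There, $|1-\lambda|\le(2+|z_1+z_2|)^{-1}$. Thus all ratios in (C.2) lie in $[1/2,3/2]$, and $|\mu_{\omega,a}|\le\frac32|g_a|+\frac12$. These laws belong to $\mathcal P_{k-1}$ when $\theta\le1/k$.

Off $Q$, the means in arms 1 and 2 are exactly $z_1$ and $z_2$. On $Q$, each differs from that value by $|v^Tu|/2$. Since $Z_1-Z_2$ and $Z_1+Z_2$ are independent, $P(Q\mid Y)\le C|v^Tu|$. The law of the available data therefore has divergence at most $C(n/k)\theta^3$ from its law under $\mu=z$.

Now $\log J\ge cd$, so Fano's condition holds with $\theta^3=c_2kd/n\le k^{-3}$. Also, $|(\Delta_\omega-\Delta_{\omega'})^Tv|^2\ge2\theta^2$ for $\omega\ne\omega'$. Lemma 3 gives the lower bound $c\theta^2$. ∎

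## References

Chen, S. An integrated maximum score estimator for a generalized censored quantile regression model. *Journal of Econometrics*, 155:90–98, 2010.

Fulton, W. and Harris, J. *Representation Theory: A First Course*. Springer, 1991.

Gilboa, I. and Schmeidler, D. A derivation of expected utility maximization in the context of a game. *Games and Economic Behavior*, 44, 2003.

Horowitz, J. L. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60:505–531, 1992.

Huang, X., Goldberg, Y., and Xu, J. Multicategory individualized treatment regime using outcome weighted learning. *Biometrics*, 75:1216–1227, 2019.

Kim, J. and Pollard, D. Cube root asymptotics. *Annals of Statistics*, 18:191–219, 1990.

Kitagawa, T. and Tetenov, A. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86:591–616, 2018.

Manski, C. F. Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3:205–228, 1975.

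Mo, W. and Liu, Y. Efficient learning of optimal individualized treatment rules for heteroscedastic or misspecified treatment-free effect models. *Journal of the Royal Statistical Society, Series B*, 84, 2022. arXiv:2109.02570.

Mukherjee, D., Banerjee, M., and Ritov, Y. Optimal linear discriminators for the discrete choice model in growing dimensions. *Annals of Statistics*, 49, 2021. arXiv:1903.10063.

Qian, M. and Murphy, S. A. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39:1180–1210, 2011.

Shi, C., Lu, W., and Song, R. A massive data framework for M-estimators with cubic-rate. *Journal of the American Statistical Association*, 113, 2018. arXiv:1605.07249.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Zhang, C., Chen, J., Fu, H., He, X., Zhao, Y.-Q., and Liu, Y. Multicategory outcome weighted margin-based learning for estimating individualized treatment rules. *Statistica Sinica*, 30:1857–1879, 2020.

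Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107:1106–1118, 2012.

Zhou, X., Wang, Y., and Zeng, D. Sequential outcome-weighted multicategory learning for estimating optimal individualized treatment rules. Manuscript.
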